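# A Short Proof of the F-Discrepancy Bound for Regression Tree Learning

Claude

*Autonomous unpublished manuscript*

Abstract— **A least-squares regression tree, fitted to a target of bounded Hardy–Krause variation, has an error that exceeds that of the best tree by at most a constant times the *F-discrepancy* of the training inputs. Cervellera, Gaggero and Macciò derived this theorem from a geometric study of tree partitions, a theorem on products of functions of bounded variation, and a Koksma–Hlawka inequality. Here it is proved directly from the definitions, with the same constant and for every input distribution. The main observation is that the input distribution can be moved onto finitely many points without increasing the discrepancy. What remains is linear algebra on a finite grid. The argument also gives an explicit constant that is linear in the number of leaves and has no factor depending on the dimension.**

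## I. Introduction

A regression tree divides the input space into boxes and predicts a constant on each of them [1]. Since the boxes and the constants are chosen from data, the accuracy of the tree depends on how well the training inputs represent the input distribution $F$. When these inputs can be designed, or selected from a larger set, one wants a guarantee for the particular points in hand.

Such a guarantee is given in [2, Theorem 2], where the excess error of the tree is bounded by $2\bar V D_F(\Sigma_N)$. Here $D_F(\Sigma_N)$ is the F-discrepancy of the inputs and $\bar V<\infty$ is the supremum of the variation of the squared loss. The proof has three ingredients. First, the variation of a tree is bounded by examining how the vertices of an arbitrary partition can fall among its leaves. Second, closure of bounded variation under sums and products is quoted from [3]. Third, a Koksma–Hlawka inequality for non-uniform distributions is quoted from [4].

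The first ingredient can be shortened with known facts on piecewise-constant functions (see [5], [6], and [7] for tree ensembles), and the second is treated in [8], [9]. The third carries most of the analysis. In [10] it is proved by multivariate Abel summation. In [11] a simpler proof is obtained from a decomposition into completely monotone functions and a correspondence with signed measures. In [12] it is deduced from [9] by means of such a decomposition and a uniform approximation by step functions.

In this paper none of these results is assumed. Instead of representing the loss on the whole cube, we replace $F$ by a finitely supported measure. The coordinates of the sample cut the cube into cells, and moving mass inside these cells does not increase the discrepancy. Thus the loss only has to be expanded on a finite grid, and the same expansion shows that $\bar V$ is finite. No summation by parts, monotone decomposition, representation theorem or approximation theorem is needed. The only property of a tree that is used is that its leaves are boxes.

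Several ideas are borrowed. The grid expansion and its connection with the variation are known [5], [6], [9], and the treatment of products through intersections of boxes follows [9]. Enclosing a box between two boxes with the same sample points is the device by which the computation of the discrepancy is reduced to a finite problem [13]. Riemann sums appear in the classical proof of the Koksma–Hlawka inequality [14], and the final comparison of two minimizers is the standard one, used also in [2]. The step that we have not found elsewhere is the use of the device of [13] to reduce the error bound, without loss, to finitely supported measures.

Section II fixes the setting and Section III contains the proof. Section IV draws from it a constant better suited to practical use, and Section V concludes.

## II. Tree Estimators and F-Discrepancy

Let $X=[0,1]^n$ and $\mathbf 1=(1,\dots,1)$. A *box* is a product of $n$ intervals contained in $[0,1]$. Each interval may include or omit its endpoints, and may be a single point or empty. The indicator of a box $B$ is written $\chi_B$.

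Let $F$ be a Borel probability measure on $X$; a density is not required. The target $g\colon X\to\mathbb R$ is observed at the points $\Sigma_N=\{\boldsymbol x_1,\dots,\boldsymbol x_N\}$, and $F_N$ denotes their empirical measure. We write $\mu(\varphi)$ for $\int\varphi\,d\mu$.

A tree with at most $K$ leaves defines a function

$$
f=\sum_k c_k\chi_{B_k},\qquad |c_k-g(\mathbf 1)|\leqslant M, \tag{1}
$$

where the $B_k$ are at most $K$ boxes that partition $X$. We let $\mathcal T_K$ be any family of such functions with a common finite $M$. In [2] the leaf values lie between $\inf g$ and $\sup g$, and we shall see after Lemma 1 that this case is included.

The integral and empirical errors are

$$
R(f)=F\big((g-f)^2\big),\qquad R_{\rm emp}(f)=F_N\big((g-f)^2\big),
$$

and $f^\circ$ and $f^*$ denote their respective minimizers over $\mathcal T_K$. As in [2], writing $R$ presupposes that $g$ is measurable. Remark 2 shows that this is no restriction.

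*Definition 1:* The F-discrepancy $D_F(\Sigma_N)$ is the supremum of $|F(B)-F_N(B)|$ over all closed boxes $B$.

Every box is the union of an increasing sequence of closed boxes. Hence

$$
|F(B)-F_N(B)|\leqslant D_F(\Sigma_N)\quad\text{for every box }B. \tag{2}
$$

## III. Analysis of Convergence

We first recall the notion of variation. For a nonempty $I\subseteq\{1,\dots,n\}$, consider the face $X_I=\{\boldsymbol x\in X: x_i=1\text{ for }i\notin I\}$. The *alternating sum* of a function $\varphi$ over a subinterval $\prod_{i\in I}[u_i,v_i]$ of this face is obtained by taking, successively in each variable $i\in I$, the value at $u_i$ minus the value at $v_i$.

*Definition 2:* The Vitali variation of $\varphi$ on $X_I$ is the supremum, over finite partitions of $X_I$ into subintervals, of the sum of the absolute values of the alternating sums. The Hardy–Krause variation $V_{\rm HK}(\varphi)$ is the sum of the Vitali variations over all nonempty $I$.

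A *grid* is a set $G=S^n$, where $S\subset[0,1]$ is finite and contains $0$ and $1$. Every finite subset of $X$ lies in a grid. We abbreviate $\chi_{[\mathbf 0,\boldsymbol z]}$ to $\chi_{\boldsymbol z}$, so that $\chi_{\mathbf 1}$ is the constant $1$.

*Lemma 1:* On each grid $G$, a function $\varphi\colon X\to\mathbb R$ has a unique expansion

$$
\varphi=\sum_{\boldsymbol z\in G}a_{\boldsymbol z}\chi_{\boldsymbol z}. \tag{3}
$$

Its coefficients satisfy $a_{\mathbf 1}=\varphi(\mathbf 1)$ and

$$
V_{\rm HK}(\varphi)=\sup_G\sum_{\boldsymbol z\neq\mathbf 1}|a_{\boldsymbol z}|. \tag{4}
$$

*Proof:* For $\boldsymbol z\in G$ define a linear functional $\Delta_{\boldsymbol z}$ as follows. In each variable with $z_i<1$, take the value at $z_i$ minus the value at the next point of $S$; set the other variables equal to $1$. For $w_i\in S$, the $i$-th operation sends the indicator of $[0,w_i]$ to $1$ if $w_i=z_i$ and to $0$ otherwise. So, for $\boldsymbol w\in G$, the number $\Delta_{\boldsymbol z}\chi_{\boldsymbol w}$ is $1$ if $\boldsymbol w=\boldsymbol z$ and $0$ otherwise. The $|G|$ functions $\chi_{\boldsymbol z}$ are therefore a basis of the functions on $G$, and $a_{\boldsymbol z}=\Delta_{\boldsymbol z}\varphi$. In particular, $a_{\mathbf 1}=\varphi(\mathbf 1)$.

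The coefficients with $\{i:z_i<1\}=I$ are exactly the alternating sums over the subintervals into which $G$ cuts $X_I$. This gives "$\geqslant$" in (4). Conversely, given a partition of each face, some grid refines them all. Alternating sums add when a subinterval is cut in two, so refining cannot decrease the sum of their absolute values. This gives "$\leqslant$". ∎

Taking a grid through $\boldsymbol x$ shows that $|\varphi(\boldsymbol x)-\varphi(\mathbf 1)|\leqslant V_{\rm HK}(\varphi)$. Thus functions of bounded variation are bounded, and leaf values between $\inf g$ and $\sup g$ satisfy (1) with $M=V_{\rm HK}(g)$.

Our first result concerns the constant of [2],

$$
\bar V=\sup_{f\in\mathcal T_K}V_{\rm HK}\big((g-f)^2\big).
$$

*Theorem 1:* If $V=V_{\rm HK}(g)$ is finite, then $\bar V\leqslant 2^nK(V+M)^2<\infty$.

*Proof:* Put $\|\varphi\|=|\varphi(\mathbf 1)|+V_{\rm HK}(\varphi)$, which by Lemma 1 equals $\sup_G\sum_{\boldsymbol z\in G}|a_{\boldsymbol z}|$. A product of basis functions is a basis function, since $\chi_{\boldsymbol z}\chi_{\boldsymbol w}=\chi_{\min(\boldsymbol z,\boldsymbol w)}$ with the minimum taken coordinatewise. Adding and multiplying expansions therefore gives, for functions of finite norm,

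$$
\|\varphi+\psi\|\leqslant\|\varphi\|+\|\psi\|,\qquad \|\varphi\psi\|\leqslant\|\varphi\|\,\|\psi\|. \tag{5}
$$

On any grid, the indicator of the condition that $x_i$ lies in a given interval is zero, a basis function, or a difference of two basis functions. Its norm is thus at most $2$, and $\|\chi_B\|\leqslant2^n$ for every box $B$. Also, $\|g-c_k\|=|g(\mathbf 1)-c_k|+V\leqslant V+M$. Now apply (5) to

$$
(g-f)^2=\sum_k\chi_{B_k}(g-c_k)^2. \tag{6}
$$

This gives the claim. ∎

Next we replace $F$ by a finitely supported measure. On the $i$-th axis, cut $[0,1]$ into *pieces*: each $i$-th coordinate of a sample point is a one-point piece, and the intervals left after removing these points are the other pieces. A *cell* is a product of pieces, one from each axis. The cells form a finite partition of $X$, and *every sample point is a cell by itself*.

Choose any point $\boldsymbol t_C$ in each cell $C$ and give it mass $F(C)$. We call the resulting probability measure $P$ a *discretization* of $F$.

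*Lemma 2:* For every discretization $P$ and every box $B$,

$$
|P(B)-F_N(B)|\leqslant D_F(\Sigma_N).
$$

*Proof:* Let $B^-$ be the union of the cells contained in $B$, and $B^+$ the union of the cells that meet $B$. Both are boxes, because on each axis the pieces contained in an interval are consecutive, as are those that meet it. Both contain the same sample points as $B$, because each sample point is a cell. Since $B^-\subseteq B\subseteq B^+$ and $P$ agrees with $F$ on unions of cells,

$$
F(B^-)-F_N(B^-)\leqslant P(B)-F_N(B)\leqslant F(B^+)-F_N(B^+).
$$

Apply (2) at both ends. ∎

We can now prove the main theorem of [2].

*Theorem 2:* If $V_{\rm HK}(g)$ is finite, then $\bar V$ is finite, $|R(f)-R_{\rm emp}(f)|\leqslant\bar VD_F(\Sigma_N)$ for all $f\in\mathcal T_K$, and

$$
|R(f^*)-R(f^\circ)|\leqslant2\bar VD_F(\Sigma_N).
$$

*Proof:* Write $D=D_F(\Sigma_N)$ and $\varphi=(g-f)^2$. By Theorem 1, $V_{\rm HK}(\varphi)\leqslant\bar V<\infty$. Given a discretization $P$, expand $\varphi$ as in (3) on a grid containing the supports of $P$ and $F_N$. The constant term cancels in $P(\varphi)-F_N(\varphi)$, so Lemmas 1 and 2 give

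$$
|P(\varphi)-F_N(\varphi)|
=\Big|\sum_{\boldsymbol z\neq\mathbf 1}a_{\boldsymbol z}\,(P-F_N)([\mathbf 0,\boldsymbol z])\Big|
\leqslant V_{\rm HK}(\varphi)\,D. \tag{7}
$$

Since each $\boldsymbol t_C$ can be chosen freely in its cell,

$$
\inf_P P(\varphi)=\sum_CF(C)\inf_C\varphi\leqslant F(\varphi)\leqslant\sum_CF(C)\sup_C\varphi=\sup_PP(\varphi). \tag{8}
$$

By (7), both ends of (8) are within $\bar VD$ of $F_N(\varphi)$. Hence $|R(f)-R_{\rm emp}(f)|\leqslant\bar VD$. Finally, by the definition of the two minimizers,

$$
R(f^\circ)\leqslant R(f^*)\leqslant R_{\rm emp}(f^*)+\bar VD\leqslant R_{\rm emp}(f^\circ)+\bar VD\leqslant R(f^\circ)+2\bar VD. \tag{9}
$$

This completes the proof. ∎

The rest of the paper consists of complements.

*Remark 1.* The auxiliary results used in [2] have been obtained along the way. Steps (7) and (8) prove the Koksma–Hlawka inequality for an arbitrary $F$, and (5) is closure under sums and products. Theorem 1 of [2], that trees with uniformly bounded leaf values have uniformly bounded variation, follows from $\|f\|\leqslant2^nK\max_k|c_k|$.

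*Remark 2.* Functions of bounded Hardy–Krause variation are Borel measurable [12, Theorem 3.1]. The weaker fact needed to define $R$ also follows from (7), which uses no measurability. Apply (7) with $\varphi=g$. For any sample, it shows that the step functions $\sum_C(\inf_Cg)\chi_C$ and $\sum_C(\sup_Cg)\chi_C$, which enclose $g$, have $F$-integrals differing by at most $2VD_F(\Sigma_N)$. By the Glivenko–Cantelli theorem for boxes, i.i.d. samples from $F$ satisfy $D_F(\Sigma_N)\to0$ almost surely. Hence $g$ is measurable for the completion of $F$.

### A. The case of noisy outputs

Let the inputs be fixed and $y_j=g(\boldsymbol x_j)+\eta_j$, where the $\eta_j$ are independent, have mean zero and satisfy $|\eta_j|\leqslant\eta^{\max}$. Leaf averages of the outputs satisfy (1) with $M=V+\eta^{\max}$. The noise adds only a constant to the integral error, so we keep the notation $R$ and $R_{\rm emp}$ for the noiseless quantities.

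Let $\hat f$ minimize $N^{-1}\sum_j(y_j-f(\boldsymbol x_j))^2$ over $\mathcal T_K$. Up to a term independent of $f$, this criterion equals

$$
R_{\rm emp}(f)-\frac2N\sum_k\big(c_k-g(\mathbf 1)\big)\sum_{j:\,\boldsymbol x_j\in B_k}\eta_j .
$$

The second term has modulus at most $2KMW$, where $W$ is the maximum of $|N^{-1}\sum_{j:\,\boldsymbol x_j\in B}\eta_j|$ over boxes $B$. Thus $R_{\rm emp}(\hat f)\leqslant R_{\rm emp}(f^\circ)+4KMW$.

Boxes select at most $N^{2n}$ nonempty sets of indices, since each set is determined by the least and greatest coordinates of its points. By Hoeffding's inequality [15], each of the corresponding normalized sums exceeds $t>0$ in modulus with probability at most $2\exp\big(-Nt^2/(2(\eta^{\max})^2)\big)$. A union bound and the chain (9) give, with probability at least $1-\delta$,

$$
0\leqslant R(\hat f)-R(f^\circ)\leqslant2\bar VD_F(\Sigma_N)+4KM\eta^{\max}\sqrt{\frac{2\ln(2N^{2n}/\delta)}{N}} .
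$$

It matters here that the signs of the $\eta_j$ are kept. The correction term in [2, Section III-A] contains $N^{-1}\sum_j|\eta_j|\,|g(\boldsymbol x_j)-f(\boldsymbol x_j)|$, which in general does not tend to zero.

## IV. On the Use of the Bound in Practice

The constant $\bar V$ is a supremum over trees, and it can be exponentially large in $n$. For instance, let $g(\boldsymbol x)=x_1$ and $K=n+1$, and allow all leaf values in $[0,1]$, so that $V=M=1$. The indicator $f$ of $(1/2,1]^n$ is a tree with $n+1$ leaves. On each face $X_I$ with $1\notin I$, the loss $(g-f)^2=1-f$ has Vitali variation $1$. Hence $\bar V\geqslant2^{n-1}-1$.

This growth can be avoided, because Lemma 2 holds for all boxes and not only for those with a vertex at the origin. It suffices to intersect the test boxes with the leaves, in the spirit of [16].

*Corollary 1:* Both inequalities of Theorem 2 hold with $K(V+M)^2$ in place of $\bar V$. In particular, for leaf values between $\inf g$ and $\sup g$,

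$$
R(f^*)-R(f^\circ)\leqslant8K\,V_{\rm HK}(g)^2\,D_F(\Sigma_N).
$$

*Proof:* On the grid used in (7), write $(g-c_k)^2=\sum_{\boldsymbol z}a_{k,\boldsymbol z}\chi_{\boldsymbol z}$. By (5), $\sum_{\boldsymbol z}|a_{k,\boldsymbol z}|\leqslant(V+M)^2$. By (6),

$$
P(\varphi)-F_N(\varphi)=\sum_k\sum_{\boldsymbol z}a_{k,\boldsymbol z}\,(P-F_N)\big(B_k\cap[\mathbf 0,\boldsymbol z]\big).
$$

Each intersection is a box, so by Lemma 2 this has modulus at most $K(V+M)^2D_F(\Sigma_N)$. Conclude with (8) and (9). ∎

In the example above, the new constant $K(V+M)^2$ is $4(n+1)$.

Since $F$ is arbitrary, the bounds cover both uses proposed in [2]. When the inputs can be designed freely, $F$ may be the uniform distribution. When a subsample is selected, $F$ may be the empirical distribution of the full data set. If a greedy algorithm misses the minimum of $R_{\rm emp}$ by $\varepsilon$, the chain (9) shows that the bound on the excess error increases by $\varepsilon$.

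## V. Conclusions

The F-discrepancy bound for regression trees has been derived, with its original constant, from two elementary lemmas. One identifies the variation with a supremum of sums of absolute coefficients in bases closed under multiplication. The other replaces the input distribution by a finitely supported one at no cost in discrepancy. Together they take the place of the geometric analysis of the tree and of both external theorems in the original proof. They also yield the explicit bound $8KV_{\rm HK}(g)^2D_F(\Sigma_N)$.
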